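# On the Length of Representer Theorems in Spectral Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Argyriou, Micchelli and Pontil proved that a matrix which minimizes an admissible orthogonally invariant norm under linear constraints is the product of a linear combination of the data matrices and a positive semidefinite matrix. We extend this representer theorem to every orthogonally invariant norm by allowing a sum of such products. When the right factors are unrestricted, we determine the exact number of products needed, for every norm and every matrix size. For sufficiently tall matrices the same number is exact with positive semidefinite factors. For the spectral norm on $d\times n$ matrices with $m$ measurements, the number is $\min\{m,n,\lfloor(\sqrt{8d+1}-1)/2\rfloor\}$, and no matrix nondecreasing regularizer needs more. We also characterize the nondecreasing spectral penalties, convex or not, for which the original theorem holds at every local solution. For the Schatten $p$-penalty this happens exactly when $p>1/2$.

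**Keywords:** matrix learning, minimal norm interpolation, nonconvex regularization, orthogonally invariant norms, representer theorem

## 1. Introduction

This paper concerns the recovery of a real $d\times n$ matrix $W$ from $m$ measurements $I(W)=(\langle W,X_i\rangle)_{i=1}^m$. Given a loss $E$, a penalty $\Omega$ and $\gamma>0$, one solves the regularization problem
$$\min\{E(I(W),y)+\gamma\,\Omega(W): W\in M_{d,n}\}\tag{1}$$
or the interpolation problem
$$\min\{\Omega(W): I(W)=y,\ W\in M_{d,n}\}.\tag{2}$$
In multi-task learning and collaborative filtering, $\Omega$ is often an orthogonally invariant norm (OI-norm), that is, a norm which depends only on the singular values.

Argyriou et al. (2010) call an OI-norm *admissible* if it strictly decreases whenever a positive singular value is replaced by zero. Their Theorem 16 says that, for such a norm, every solution of (2) has the form
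$$\hat W=I^*(c)R,\qquad I^*(c)=\sum_{i=1}^m c_iX_i,\tag{3}$$
where $R$ is positive semidefinite and is diagonalized by right singular vectors of $I^*(c)$. The theorem does not cover the spectral norm, the Ky Fan norms other than the trace norm, or nonconvex penalties.

After their Theorem 17, the same authors state without proof that, for the remaining OI-norms, some solution still has the form (3). This is not so. Consider the spectral norm completion problem
$$\begin{pmatrix}1&1\\ 1/2&*\\ *&1/2\end{pmatrix},\qquad \hat W=\begin{pmatrix}1&1\\ 1/2&-1/2\\ -1/2&1/2\end{pmatrix}.\tag{4}$$
Every completion has norm at least $\sqrt2$, and equality forces the last two rows to be orthogonal to the first. Hence $\hat W$ is the only solution. Its range is spanned by $e_1$ and $e_2-e_3$. If (3) held, with any $c$ and any $R$, then $I^*(c)$ would have the same range. Its columns lie in $\operatorname{span}\{e_1,e_2\}$ and $\operatorname{span}\{e_1,e_3\}$, so both would be multiples of $e_1$, a contradiction.

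We therefore ask how many terms are needed in a representation
$$\hat W=I^*(c_1)R_1+\cdots+I^*(c_k)R_k.\tag{5}$$
The best general bound we know of is $k\le m$, which follows by projecting onto the span of the columns of the data (Argyriou et al., 2009; Argyriou and Dinuzzo, 2014).

Our main result, Theorem 9, answers this question for every OI-norm. From the symmetric gauge function of the norm we define a sequence $s_1,s_2,\dots$ by an elementary condition on vectors. The least number of terms which suffices for all data is then exactly
$$\max\Big\{k: s_k+\binom k2\le d\Big\}.$$
This number is one for admissible norms. For the spectral norm on $n\times n$ matrices it is about $\sqrt{2n}$. We also show that two terms suffice for almost every $y$, whatever the OI-norm.

Our second result, Theorem 18, removes convexity from the one-term theorem. It gives a necessary and sufficient condition on a nondecreasing spectral penalty for (3), including the condition on singular vectors, to hold at every local solution. For norms, the condition reduces to admissibility. For $\Omega(W)=\sum_i\sigma_i(W)^p$ it holds if and only if $p>1/2$.

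Section 2 fixes notation and recalls the facts we use. Section 3 introduces triangular systems and derives bounds valid for all matrix nondecreasing regularizers. Section 4 contains the two main theorems and a comparison with earlier work. The appendix gives a lower bound for multi-task data.

## 2. Background

We first collect our conventions and the known results on which we build.

### 2.1 Notation

We write $\mathbb N_k=\{1,\dots,k\}$ and $r=\min\{d,n\}$. The space $M_{d,n}$ of real $d\times n$ matrices carries the inner product $\langle W,X\rangle=\operatorname{tr}(W^\top X)$ and the Frobenius norm $\|\cdot\|_2$. The cone of positive semidefinite $n\times n$ matrices is $\mathbf S^n_+$.

The columns of $W$ are $w_1,\dots,w_n$, its range is $\mathcal R(W)$, and $\sigma(W)\in\mathbb R^r_+$ lists its singular values in nonincreasing order. Coordinate vectors are $e_i$, and $E_{ij}=e_ie_j^\top$. Diagonal matrices $\operatorname{Diag}(x)$ and block diagonal matrices $A\oplus B$ may be rectangular. All projections are orthogonal.

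Every OI-norm has the form $\|W\|=f(\sigma(W))$, where $f$ is a *symmetric gauge function* (SG-function), that is, a norm on $\mathbb R^r$ invariant under permutations and sign changes. Conversely, every SG-function defines an OI-norm. Such an $f$ is nondecreasing in the absolute value of each coordinate, and the dual norms satisfy $\|W\|_D=f_D(\sigma(W))$ (Bhatia, 1997, Ch. IV). When $f$ is given fewer than $r$ arguments, the missing ones are zero.

If $p_1,\dots,p_i\in\mathbb R^d$ are orthonormal and $i\le r$, then
$$f(\langle p_1,w_1\rangle,\dots,\langle p_i,w_i\rangle)\le\|W\|.\tag{6}$$
Indeed, the left side equals $\langle\sum_{j\le i}u_jp_je_j^\top,W\rangle$ for some $u$ with $f_D(u)=1$, and the matrix $\sum_{j\le i}u_jp_je_j^\top$ has dual norm at most one.

### 2.2 Interpolation, Regularization and Length

Let $\mathcal X=\operatorname{span}\{X_1,\dots,X_m\}$ be the range of $I^*$, so that $\mathcal X^\perp$ is the null space of $I$. In (2) we always assume that $y$ is a nonzero vector in the range of $I$. We use Theorems 2, 12 and 16 of Argyriou et al. (2010) in the following form.

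**Theorem 1** *Let $\Omega$ be an OI-norm and $\phi$ the minimum in (2). There is $Y\in\mathcal X$ with $\|Y\|_D=1$ and $\langle Y,W\rangle=\phi$ whenever $I(W)=y$. For any such $Y$ and any solution $\hat W$, there are orthogonal matrices $U,V$ such that*
$$\hat W=U\operatorname{Diag}(x)V^\top,\qquad Y=U\operatorname{Diag}(u)V^\top,\qquad x=\sigma(\hat W),\quad u=\sigma(Y).\tag{7}$$
*If the norm is admissible, then $u_i>0$ whenever $x_i>0$.*

We call such a matrix $Y$ a *certificate*.

**Definition 2** *The length $\ell(W)$ is the least $k$ such that $W$ has a representation (5) with $R_a\in M_{n,n}$. The positive length $\ell_+(W)$ is defined in the same way with $R_a\in\mathbf S^n_+$. Either is infinite if no such representation exists.*

Thus $\ell(W)\le k$ exactly when $\mathcal R(W)$ is contained in the sum of the ranges of $k$ members of $\mathcal X$.

Upper bounds for (2) carry over to (1). Indeed, if $\hat W$ solves (1), then so does every solution of (2) with data $I(\hat W)$. For OI-norms, lower bounds carry over to the square loss. To see this, let $Y=I^*(c)$ be a certificate for data $\hat y$ and put $y=\hat y+\gamma c/2$. Up to a constant, the objective in (1) is then
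$$\|I(W)-\hat y\|_2^2+\gamma\big(\|W\|-\langle Y,W\rangle\big).$$
Both terms are nonnegative, and they vanish together exactly at the solutions of (2) with data $\hat y$.

## 3. Triangular Systems and Minimal Interpolation

A single certificate may describe a solution on only part of its row space. In this section we use a sequence of members of $\mathcal X$, each of which describes a further part.

**Definition 3** *Let $W\ne0$. The matrices $Y_1,\dots,Y_k\in\mathcal X$ form a triangular system for $W$ if there are an orthogonal decomposition $\mathcal R(W^\top)=\mathcal V_1\oplus\cdots\oplus\mathcal V_k$ into nonzero subspaces, and matrices $D_a\in\mathbf S^n_+$ with range $\mathcal V_a$, such that*
$$\Pi_{a-1}Y_aQ_a=\Pi_{a-1}WD_a,\qquad a\in\mathbb N_k.\tag{8}$$
*Here $Q_a$ projects onto $\mathcal V_a+\cdots+\mathcal V_k$, and $\Pi_a$ projects onto the orthogonal complement of $\mathcal U_a=W(\mathcal V_1+\cdots+\mathcal V_a)$, with $\mathcal U_0=\{0\}$.*

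For example, suppose that (7) holds and that $u_i>0$ whenever $x_i>0$. Then $Y$ alone is a triangular system for $\hat W$: take $D_1$ diagonal in the basis $V$, with entries $u_i/x_i$ on the support of $x$ and zero elsewhere.

We write $P_a$ for the projection onto $\mathcal V_a$ and set $Q_{k+1}=0$. Equation (8) gives
$$\mathcal U_a=\mathcal U_{a-1}+Y_a\mathcal V_a,\qquad Y_a\mathcal V_b\subseteq\mathcal U_{a-1}\quad(b>a).\tag{9}$$

**Lemma 4** *If $Y_1,\dots,Y_k$ is a triangular system for $W$, then $k\le\min\{m,\operatorname{rank}W\}$. Moreover, $W=\sum_aY_aR_a$ with $R_a\in\mathbf S^n_+$ and $\sum_a\operatorname{rank}R_a=\operatorname{rank}W$.*

**Proof** Since $W$ is injective on $\mathcal R(W^\top)$, the spaces $\mathcal U_a$ increase strictly, so $k\le\operatorname{rank}W$. If $Y_a$ were a linear combination of its predecessors, (9) would give $\mathcal U_a=\mathcal U_{a-1}$. Hence $k\le m$.

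By (8), we may write $Y_aQ_a=W(D_a+B_a)$ with $B_a=(P_1+\cdots+P_{a-1})B_a$. For $a=k,k-1,\dots,1$ define
$$G_a=\sum_{b>a}P_aB_bR_b,\qquad R_a=(P_a-G_a)^\top D_a^+(P_a-G_a),$$
where $D_a^+$ is the pseudoinverse. Downward induction shows that $G_a=P_aG_aQ_{a+1}$ and $R_a=Q_aR_aQ_a$. The matrix $R_a$ is positive semidefinite, and it has rank $\dim\mathcal V_a$ because $P_aR_aP_a=D_a^+$.

Since $D_aG_a^\top=0$, we have $D_aR_a=P_a-G_a$. Also $\sum_aG_a=\sum_bB_bR_b$. Therefore
$$\sum_aY_aR_a=W\sum_a(P_a-G_a+B_aR_a)=WQ_1=W.\qquad\blacksquare$$

Although one term may not represent $W$, it approximates $W$ arbitrarily well.

**Lemma 5** *If $W$ has a triangular system, then $W$ is a limit of matrices $YR$ with $Y\in\mathcal X$ and $R\in M_{n,n}$.*

**Proof** Fix $\varepsilon>0$. We show by downward induction on $a$ that there are $Y\in\mathcal X$ and $R=Q_aR$ with $\|\Pi_{a-1}(W-YR)\|_2<\varepsilon$. The case $a=k+1$ holds because $\Pi_kW=0$, and the case $a=1$ is the lemma.

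Let $Y',R'$ satisfy the claim for $a+1$. The matrix $(\Pi_{a-1}-\Pi_a)(W-Y'R')$ has range in $\Pi_{a-1}\mathcal U_a$. By (9), it therefore equals $\Pi_{a-1}Y_aT$ for some $T=P_aT$. Again by (9), $\Pi_{a-1}Y_aR'=0$. Consequently, for $\rho>0$,
$$\Pi_{a-1}\big(W-(Y'+\rho Y_a)(R'+\rho^{-1}T)\big)=\Pi_a(W-Y'R')-\rho^{-1}\Pi_{a-1}Y'T.$$
For large $\rho$, the right side has norm less than $\varepsilon$. ■

The next inequality is the source of the square root in our bounds. The idea is that, as long as many terms are still needed, some member of $\mathcal X$ contributes many new directions in $\mathbb R^d$.

**Lemma 6** *If $W$ has a triangular system, then*
$$\operatorname{rank}W+\binom{\ell(W)}2\le d.\tag{10}$$

**Proof** For a subspace $\mathcal S\subseteq\mathbb R^d$, put $\delta(\mathcal S)=\dim(\mathcal S+\mathcal R(W))-\dim\mathcal S$. We make two observations.

First, at most $\delta(\mathcal S)$ of the inclusions $\mathcal S+\mathcal U_{a-1}\subseteq\mathcal S+\mathcal U_a$ are strict. By (9) and induction on $a$, the sum of $\mathcal S$ and the ranges of the corresponding matrices $Y_a$ contains $\mathcal R(W)$. Hence, if $\mathcal S$ is the sum of the ranges of $j$ members of $\mathcal X$, then $\ell(W)\le j+\delta(\mathcal S)$.

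Second, let $\Pi$ project onto $\mathcal S^\perp$, so that $\operatorname{rank}\Pi W=\delta(\mathcal S)$. By Lemma 5 and lower semicontinuity of the rank, there are $Y\in\mathcal X$ and $R$ with $\operatorname{rank}\Pi YR\ge\delta(\mathcal S)$. Thus
$$\dim(\mathcal S+\mathcal R(Y))\ge\dim\mathcal S+\delta(\mathcal S).$$

Let $\ell=\ell(W)$, which is finite by Lemma 4. Starting from $\mathcal S_0=\{0\}$, obtain $\mathcal S_{j+1}$ from $\mathcal S_j$ by adding the range of such a matrix $Y$. We have $\delta(\mathcal S_0)=\operatorname{rank}W$, and the first observation gives $\delta(\mathcal S_j)\ge\ell-j$. Therefore
$$d\ge\dim\mathcal S_\ell\ge\operatorname{rank}W+\sum_{j=1}^{\ell-1}(\ell-j).\qquad\blacksquare$$

We call $\Omega$ *matrix nondecreasing* if $W^\top W\preceq Z^\top Z$ implies $\Omega(W)\le\Omega(Z)$. This is the class studied by Argyriou et al. (2009), and it contains every nondecreasing function of the singular values. Let
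$$\tau(d)=\Big\lfloor\frac{\sqrt{8d+1}-1}2\Big\rfloor,$$
the largest $k$ with $k(k+1)/2\le d$.

**Theorem 7** *If $\Omega$ is matrix nondecreasing and (2) has a solution, then it has a solution $\hat W$ with*
$$\ell_+(\hat W)\le\min\{m,r\},\qquad \ell(\hat W)\le\min\{m,n,\tau(d)\}.$$

**Proof** Let $W_0$ be a solution. Choose $W$ of least Frobenius norm in the compact set of interpolants which satisfy $W^\top W\preceq W_0^\top W_0$. Then $W$ is a solution, and we construct a triangular system for it.

Suppose that $\mathcal V_1,\dots,\mathcal V_{a-1}$ have been found and do not span $\mathcal R(W^\top)$. They determine $Q=Q_a\neq0$ and $\Pi=\Pi_{a-1}$, and $\Pi W=\Pi WQ$. We claim that the subspace $\Pi\mathcal XQ$ meets the compact convex set
$$\{\Pi WD: D=QDQ\succeq0,\ \operatorname{tr}D=1\}.$$

If not, separation within $\Pi M_{d,n}Q$ gives $Z=\Pi ZQ$ with $Z\perp\mathcal X$ and $\langle W^\top Z,D\rangle<0$ for all these $D$. Thus $S=W^\top Z+Z^\top W$ is negative definite on $\mathcal R(Q)$. Moreover, $S=QSQ$ and $Z^\top Z=QZ^\top ZQ$. For small $t>0$, the matrix
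$$(W+tZ)^\top(W+tZ)-W^\top W=tS+t^2Z^\top Z$$
is therefore negative semidefinite and nonzero. Since $W+tZ$ interpolates, this contradicts the choice of $W$.

The claim provides $Y_a$ and $D_a\ne0$ satisfying (8), and we set $\mathcal V_a=\mathcal R(D_a)$. The process ends after finitely many steps. Lemma 4 gives the first bound and $\ell(W)\le\operatorname{rank}W$. Inequality (10) then gives $\ell(W)(\ell(W)+1)/2\le d$. ■

## 4. Representer Theorems for Spectral Penalties

We now determine how the number of terms depends on the penalty. We treat OI-norms first and nonconvex penalties afterwards.

### 4.1 Saturated Vectors

The relevant invariant counts how often one can append a positive coordinate to a vector, each time as large as the unit ball allows.

**Definition 8** *Let $f$ be an SG-function on $\mathbb R^r$ and $1\le k\le s\le r$. A vector $x\in(0,\infty)^s$ is $k$-saturated if $f(x)\le1$ and*
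$$f(x_1,\dots,x_{i-1},t)>1\qquad\text{whenever } s-k<i\le s\text{ and }t>x_i.$$
*The coordinates need not be ordered by size. We let $s_k=s_k(f)$ be the least $s$ for which such a vector exists, and set $s_k=\infty$ if there is none.*

Clearly $s_1=1$. For $k\ge2$, deleting the last coordinate of a $k$-saturated vector leaves a $(k-1)$-saturated vector. Hence $s_k$ increases strictly as long as it is finite. We put
$$\kappa=\max\{k:s_k<\infty\},\qquad L=\max\Big\{k:s_k+\binom k2\le d\Big\}.$$
Then $L\le\kappa\le r$, and $L=\kappa$ whenever $d\ge n(n+1)/2$.

### 4.2 The Exact Length for Orthogonally Invariant Norms

We can now state our main result.

**Theorem 9** *Let $\Omega$ be any OI-norm on $M_{d,n}$.*

*(i) For all $I$ and $y$, problem (2) has a solution $\hat W$ with*
$$\ell(\hat W)\le\min\{m,L\},\qquad \ell_+(\hat W)\le\min\{m,\kappa\}.$$
*In the positive semidefinite representation, $I^*(c_1)$ may be any prescribed certificate, and the ranks of the factors $R_a$ add up to $\operatorname{rank}\hat W$.*

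*(ii) For every $k\le L$, there is a problem (2) with $m=s_k\le r$ measurements in which every solution has length at least $k$.*

Thus $L$ is exactly the number of terms needed to represent a solution for all data. When $L=\kappa$, it is also the exact number for positive semidefinite factors. The upper bound rests on the following lemma, which builds a triangular system and a saturated vector together.

**Lemma 10** *Let $\|\cdot\|$ be an OI-norm with SG-function $f$, and suppose that the minimum $\phi$ in (2) is at most one. Then, for some $k$, there is an interpolant $W$ with $\|W\|\le1$ which has a triangular system of $k$ matrices and satisfies $s_k(f)\le\operatorname{rank}W$. If $\phi=1$, the system may start with any certificate.*

**Proof** We use induction on $r$. Let $W_0$ be any solution of (2).

*Case 1: $\phi<1$.* Choose $\varepsilon>0$ with $\|W_0\|+\varepsilon\|W_0\|_2\le1$. Let $W$ solve (2) for the admissible OI-norm $\|\cdot\|+\varepsilon\|\cdot\|_2$. Then $\|W\|\le1$. By Theorem 1 and the example after Definition 3, $W$ has a triangular system with $k=1$. This suffices because $s_1=1$.

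*Case 2: $\phi=1$.* Let $Y_1$ be a certificate and $j$ its rank. By Theorem 1, after orthogonal changes of bases we may assume that $W_0=\operatorname{Diag}(\sigma(W_0))$ and $Y_1=\operatorname{Diag}(u)$ with $u=\sigma(Y_1)$. If $\operatorname{rank}W_0\le j$, then $Y_1$ alone is a triangular system for $W_0$. This always happens when $r=1$.

Otherwise $W_0=H\oplus B_0$, where $H=\operatorname{Diag}(h)$ is $j\times j$, $h\in(0,\infty)^j$ and $B_0\ne0$. Note that
$$f_D(u)=1,\qquad \sum_{i\le j}u_ih_i=1,\qquad u_j>0.\tag{11}$$
The set $\{z\in\mathbb R^{r-j}:f(h,z)\le1\}$ is compact, convex and invariant under permutations and sign changes. It contains $\sigma(B_0)\ne0$, so it is the unit ball of an SG-function $f'$. The associated OI-norm on $M_{d-j,n-j}$ satisfies
$$\|B\|'\le1\iff\|H\oplus B\|\le1.$$

Define $I'(B)=I(0\oplus B)$. The data matrices of $I'$ are the lower right blocks of the $X_i$. If $I'(B_0)=0$, we take $W=H\oplus0$ and $k=1$. Otherwise we apply the induction hypothesis to $\|\cdot\|'$, $I'$ and the data $I'(B_0)$. We obtain an interpolant $B$ with $\|B\|'\le1$, a triangular system $Y_2',\dots,Y_k'$ for $B$, and a $(k-1)$-saturated vector $z$ for $f'$ with at most $\operatorname{rank}B$ coordinates.

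The matrix $W=H\oplus B$ interpolates $y$, and $\|W\|\le1$. Put $\mathcal V_1=\mathbb R^j\oplus\{0\}$ and $D_1=\operatorname{Diag}(u_i/h_i)_{i\le j}\oplus0$. Then $Y_1Q_1=Y_1=WD_1$, which is (8) for $a=1$. For $a\ge2$, choose $Y_a\in\mathcal X$ with lower right block $Y_a'$, and extend by zeros the subspaces and matrices $D_a$ belonging to $B$. Equation (8) then involves only lower right blocks, and so it holds. Hence $Y_1,\dots,Y_k$ is a triangular system for $W$.

Finally, write $z=(z^0,z^1)$, where $z^1$ has $k-1$ coordinates, and set
$$x=(h_1,\dots,h_{j-1},z^0,h_j,z^1).$$
This vector has at most $\operatorname{rank}W$ coordinates, and $f(x)=f(h,z)\le1$. The saturation conditions at the coordinates of $z^1$ follow from the definition of $f'$ and the symmetry of $f$. For $t>h_j$, (11) gives
$$f(h_1,\dots,h_{j-1},z^0,t)\ge f(h_1,\dots,h_{j-1},t)\ge\sum_{i<j}u_ih_i+u_jt>1.$$
Thus $x$ is $k$-saturated. ■

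**Proof of Theorem 9** (i) Scale $y$ so that $\phi=1$. Lemma 10 gives a solution $\hat W$ with a triangular system of $k$ matrices and $s_k\le\operatorname{rank}\hat W$. In particular $k\le\kappa$, and Lemma 4 gives the assertions on the positive semidefinite representation. Since $\ell=\ell(\hat W)\le k$, Lemma 6 gives
$$s_\ell+\binom\ell2\le\operatorname{rank}\hat W+\binom\ell2\le d,$$
that is, $\ell\le L$.

(ii) Let $s=s_k$, let $x\in(0,\infty)^s$ be $k$-saturated, and let $J=\{s-k+1,\dots,s\}$. Since $s+\binom k2\le d$, we can extend $e_1,\dots,e_s$ to an orthonormal family in $\mathbb R^d$ by vectors $g_{ij}$, one for each pair $i,j\in J$ with $j<i$. Define
$$X_i=e_ie_i^\top+\sum_{j\in J,\ j<i}g_{ij}e_j^\top,\qquad y_i=x_i,\qquad i\in\mathbb N_s.$$
The matrix $\operatorname{Diag}(x)$ interpolates these data, so every solution $W$ has $\|W\|\le1$. We claim that, for all $i\in\mathbb N_s$,
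$$\langle e_i,w_i\rangle=x_i,\qquad \langle g_{li},w_i\rangle=0\ \text{ whenever }g_{li}\text{ is defined}.\tag{12}$$

Suppose that (12) holds for all indices below $i$. The $i$-th constraint then reads $\langle e_i,w_i\rangle=x_i$. If $g_{li}$ is defined, put $\beta=\langle g_{li},w_i\rangle$ and $t=(x_i^2+\beta^2)^{1/2}$. Applying (6) to the orthonormal vectors $e_1,\dots,e_{i-1},(x_ie_i+\beta g_{li})/t$ gives $f(x_1,\dots,x_{i-1},t)\le1$. Since $i\in J$, saturation forces $\beta=0$. This proves (12).

Now suppose that $W=\sum_{a=1}^\ell I^*(c_a)R_a$. For $j\in J$, consider the linear map
$$\pi_j(w)=\big(\langle e_j,w\rangle,\langle g_{j+1,j},w\rangle,\dots,\langle g_{sj},w\rangle\big).$$
For $\xi\in\mathbb R^s$ and $v\in\mathbb R^n$, the definition of the $X_i$ gives $\pi_j(I^*(\xi)v)=v_j(\xi_j,\dots,\xi_s)$. On the other hand, $\pi_j(w_j)=(x_j,0,\dots,0)$ by (12).

It follows that the vector $\sum_a(R_a)_{jj}\,c_a$ has its last nonzero coordinate in position $j$. As $j$ runs through $J$, these $k$ vectors are linearly independent. They lie in the span of $c_1,\dots,c_\ell$, so $\ell\ge k$. ■

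### 4.3 Consequences and Examples

We first locate the admissible norms within Theorem 9.

**Corollary 11** *An OI-norm is admissible if and only if $\kappa=1$. If $d>n$, it is admissible if and only if every problem (2) has a solution of length one.*

**Proof** If $x\in(0,\infty)^s$ is 2-saturated, continuity and monotonicity give $f(x_1,\dots,x_{s-1})=1=f(x)$. So the norm is not admissible.

Conversely, if the norm is not admissible, there is $x\in(0,\infty)^s$ with $f(x_1,\dots,x_{s-1})=f(x)=1$. A subgradient of the restriction of $f$ to $\mathbb R^{s-1}$ at $(x_1,\dots,x_{s-1})$ has a positive coordinate. After a permutation, this is coordinate $s-1$, and the saturation condition holds there. Increasing $x_s$ as far as the unit ball allows gives a 2-saturated vector.

Finally, if $d>n$ and $\kappa\ge2$, then $s_2+1\le d$, and Theorem 9(ii) applies with $k=2$. ■

For $d>n$, this strengthens Theorem 17 of Argyriou et al. (2010), which deduces admissibility from (3) holding for every solution and every certificate. Next we treat the non-admissible norms listed in that paper.

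**Corollary 12** *(i) For the Ky Fan norm $\sigma_1+\cdots+\sigma_q$, where $q\in\mathbb N_r$,*
$$\kappa=r-q+1,\qquad L=\min\{r-q+1,\ \tau(d-q+1)\}.$$

*(ii) For the norm $\max\{\sum_i\sigma_i,\ \alpha\sigma_1\}$, where $1\le\alpha\le r$,*
$$\kappa=\lceil\alpha\rceil,\qquad L=\min\{\lceil\alpha\rceil,\ \tau(d)\}.$$

*(iii) For the spectral norm with $m$ measurements, the exact number of terms is $\min\{m,n,\tau(d)\}$. Hence the bound on $\ell$ in Theorem 7 is sharp for all $d$, $n$ and $m$.*

**Proof** (i) Let $k\ge2$. The vector with $q+k-1$ coordinates equal to $1/q$ is $k$-saturated, provided $q+k-1\le r$. Conversely, let $x\in(0,\infty)^s$ be $k$-saturated and $i=s-k+1$. Then $f(x_1,\dots,x_i)=f(x_1,\dots,x_{i+1})=1$, which forces $i\ge q$. Thus $s_k=q+k-1$ for $2\le k\le r-q+1$, and $s_k=\infty$ for larger $k$.

(ii) In a $k$-saturated vector, every proper initial segment has sum less than one. The first $k-1$ saturated coordinates must therefore equal $1/\alpha$, and so $k-1<\alpha$. Conversely, if $k-1<\alpha$, then $k-1$ coordinates equal to $1/\alpha$, followed by $\min\{1/\alpha,1-(k-1)/\alpha\}$, form a $k$-saturated vector. Thus $s_k=k$ for $k\le\lceil\alpha\rceil$.

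(iii) Here $s_k=k$ for $k\le r$. Apply Theorem 9(ii) with $k=\min\{m,n,\tau(d)\}$, repeating measurements if $k<m$. ■

Long representations also occur for multi-task data, where each $X_i$ has only one nonzero column. The following is proved in Appendix A.

**Proposition 13** *For $k\ge2$, $n\ge k^3$ and $d=kn-\binom k2$, there is a multi-task problem with $k$ examples per task whose unique spectral norm solution has length at least $k$.*

For fixed measurements, however, the vectors $y$ which need more than two terms are exceptional. Here we use a theorem of Larman (1971): with respect to surface measure, almost every boundary point of a finite-dimensional convex body lies in the relative interior of a proper exposed face (see also Caravenna and Daneri, 2010; Drusvyatskiy and Lewis, 2011).

**Proposition 14** *For every OI-norm, every $I$ and almost every $y$ in the range of $I$, problem (2) has a solution with $\ell_+(\hat W)\le2$.*

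**Proof** The image under $I$ of the unit ball is a convex body in the range of $I$, with the origin in its interior. Each of its proper exposed faces has the form $I(\mathcal F)$, where
$$\mathcal F=\{W:\|W\|\le1,\ \langle Y_1,W\rangle=1\},\qquad Y_1\in\mathcal X,\quad\|Y_1\|_D=1.$$
By homogeneity and Larman's theorem, we may assume that $y$ lies in the relative interior of such a face. Then $\phi=1$, $Y_1$ is a certificate, and $y=I(W_0)$ for some $W_0$ in the relative interior of $\mathcal F$ (Rockafellar, 1970, Thm. 6.6).

Run Case 2 of Lemma 10 with $W_0$ and $Y_1$. If it does not stop with $k=1$, then $W_0=H\oplus B_0$ and $H\oplus0\in\mathcal F$. Hence $H\oplus\lambda B_0\in\mathcal F$ for some $\lambda>1$, and so $\|B_0\|'<1$. The reduced problem falls under Case 1, which gives $k=2$. Lemma 4 completes the proof. ■

The number two cannot be lowered in general, because the argument for example (4) is unchanged when its four prescribed entries are slightly perturbed.

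### 4.4 Nonconvex Spectral Penalties

We return to the one-term theorem, including its condition on singular vectors. We say that $Y$ is *aligned* with $W$ if $W=YR$ for some $R\in\mathbf S^n_+$ which commutes with $Y^\top Y$. Equivalently, $R$ has an orthonormal eigenbasis consisting of right singular vectors of $Y$.

Throughout this subsection, $r\ge2$ and $\Omega=f\circ\sigma$, where $f:\mathbb R^r_+\to\mathbb R$ is symmetric and nondecreasing in each coordinate. We do not assume continuity. If $x\in\mathbb R^r_+$ is nonincreasing and has exactly $s\ge1$ positive coordinates, we write $\mathbf 1_x$ for the vector whose first $\min\{2s,r\}$ coordinates are one and whose others are zero.

**Definition 15** *The function $f$ is quadratically admissible if, for every such $x$, every $i\le s$ and every $C>0$, there are arbitrarily small $t>0$ with*
$$f(x-te_i+Ct^2\mathbf 1_x)<f(x).\tag{13}$$

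For an SG-function this is ordinary admissibility. Indeed, put $\eta=f(x)-f(x-x_ie_i)$. If $\eta>0$, convexity gives $f(x-te_i)\le f(x)-\eta t/x_i$ for $t\le x_i$, and (13) follows from the triangle inequality. If $\eta=0$, monotonicity excludes (13) for all $t\le x_i$.

In the next two lemmas, $W=\operatorname{Diag}(x)=\Sigma\oplus0$, where $\Sigma$ is the $s\times s$ diagonal matrix of positive singular values. We let
$$\mathcal L=\{A\oplus Y_0: A=A^\top,\ A\Sigma=\Sigma A,\ Y_0\in M_{d-s,n-s}\}.$$

**Lemma 16** *The space $\mathcal L^\perp$ consists of the matrices $KW+WK'$ with $K,K'$ skew-symmetric. The matrices aligned with $W$ are the members of $\mathcal L$ with $A\succ0$.*

**Proof** A matrix $Y$ is orthogonal to all $KW+WK'$ exactly when $W^\top Y$ and $WY^\top$ are symmetric. This means that its off-diagonal blocks vanish and that its leading block satisfies $x_iA_{ij}=x_jA_{ji}$ and $x_iA_{ji}=x_jA_{ij}$. These equations say that $A$ is symmetric and commutes with $\Sigma$, which proves the first claim.

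If $Y$ is aligned with $W$, then $WY^\top=YRY^\top$ is symmetric. Also $W^\top Y=RY^\top Y$ is positive semidefinite and has the same rank as $W^\top W=R^2Y^\top Y$. Hence $Y\in\mathcal L$ and $\Sigma A\succ0$, so $A\succ0$. Conversely, for such a matrix $Y$, take $R=A^{-1}\Sigma\oplus0$. ■

**Lemma 17** *Suppose that the lower right $(d-s)\times(n-s)$ block of $Z$ vanishes. After orthogonal changes of bases which leave $W$ unchanged, there is $C>0$ such that, for all small $t>0$,*
$$\Omega(W+tZ)\le f(x+t\lambda+Ct^2\mathbf 1_x),\qquad\lambda=(Z_{11},\dots,Z_{rr}).$$

**Proof** By Lemma 16, $Z=KW+WK'+(S\oplus0)$, where $S$ is symmetric and commutes with $\Sigma$. Diagonalize $S$ by an orthogonal matrix commuting with $\Sigma$, applied to the first $s$ coordinates on both sides. Since $KW+WK'$ has zero diagonal, we now have $S\oplus0=\operatorname{Diag}(\lambda)$. Thus
$$e^{-tK}(W+tZ)e^{-tK'}=\operatorname{Diag}(x+t\lambda)+O(t^2).$$
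Singular values are 1-Lipschitz in the spectral norm. Hence the singular values of $W+tZ$ exceed those of $\operatorname{Diag}(x+t\lambda)$ by at most $Ct^2$. For small $t$, the latter are obtained from $x+t\lambda$ by permuting its first $s$ coordinates.

Moreover, $W+tZ$ has rank at most $2s$, because its lower right block vanishes. The claim follows from the symmetry and monotonicity of $f$. ■

**Theorem 18** *The following are equivalent.*

*(i) The function $f$ is quadratically admissible.*

*(ii) For all $I$ and $y$ and every local solution $\hat W$ of (2), some $I^*(c)$ is aligned with $\hat W$.*

*If $f$ has bounded sublevel sets, they are also equivalent to statement (ii) for global solutions only.*

**Proof** Assume (i), and choose bases in which the local solution is $W=\operatorname{Diag}(x)$. By Lemma 16, the matrices aligned with $W$ form a nonempty, relatively open convex set. Suppose that this set misses $\mathcal X$. Then there is $Z\perp\mathcal X$ with $\langle Z,Y\rangle<0$ for every aligned $Y$ (Rockafellar, 1970, Thm. 11.2).

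Since $Y_0$ is arbitrary, the lower right block of $Z$ vanishes, and Lemma 17 applies. Taking $A$ diagonal shows that $\lambda\le0$ and $\lambda\neq0$. Rescale $Z$ so that $\lambda_i=-1$ for some $i\le s$. For a suitable $C$ and arbitrarily small $t>0$,
$$\Omega(W+tZ)\le f(x-te_i+Ct^2\mathbf 1_x)<\Omega(W).$$
As $W+tZ$ interpolates, this contradicts local optimality. So (ii) holds.

Conversely, suppose that there are $x$, $i$, $C$ and $t_0\in(0,x_i]$ such that
$$f(x-te_i+Ct^2\mathbf 1_x)\ge f(x),\qquad 0<t\le t_0.\tag{14}$$
Let $\nu=\min\{2s,r\}\ge2$. Partition $\mathbb N_\nu$, if $\nu$ is even, or $\mathbb N_\nu\setminus\{i\}$, if $\nu$ is odd, into pairs which each contain an index at most $s$. This is possible because $\nu-s\le s$, with strict inequality when $\nu$ is odd. For $\beta>0$ with $\beta^2\ge12Cx_1$, set
$$W=\operatorname{Diag}(x),\qquad Z=-E_{ii}+\beta\sum_{\text{pairs }j<l}(E_{lj}-E_{jl}).$$
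Choose $I$ with null space $\mathbb RZ$, and let $y=I(W)$. Every aligned matrix $Y=A\oplus Y_0$ satisfies $\langle Z,Y\rangle=-A_{ii}<0$, so none belongs to $\mathcal X$. It remains to show that $W$ is a local solution.

For $a,b\ge0$, the matrix $\left(\begin{smallmatrix}a&-\theta\\ \theta&b\end{smallmatrix}\right)$ has singular values $a+\delta$ and $b+\delta$, where $\delta\ge0$ solves
$$\delta(a+b+\delta)=\theta^2.$$
This follows by comparing the determinant and the Frobenius norm. Hence, for $t\le x_i$, the singular values of $W+tZ$ are obtained from $x-te_i$ by adding such a number $\delta$, with $\theta=\beta t$, to both coordinates of each pair. In particular, $\Omega(W+tZ)\ge\Omega(W)$ for $t\le0$.

Now let $0<t\le t_1:=\min\{t_0/2,1/(4C)\}$, so that $4Ct^2\le t\le x_1$. Every pair has $\delta\ge4Ct^2$, since otherwise $\beta^2t^2=\delta(a+b+\delta)<12Cx_1t^2$. Also $x_i-t\ge x_i-2t+4Ct^2$. By monotonicity and (14),
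$$\Omega(W+tZ)\ge f\big(x-2te_i+C(2t)^2\mathbf 1_x\big)\ge\Omega(W).$$
Thus $W$ is a local solution, and (ii) fails.

Finally, for $t>t_1$ the matrix $W+tZ$ has an entry larger than $\beta t_1$. If $f$ has bounded sublevel sets and $\beta$ is large enough, then $\Omega(W+tZ)>\Omega(W)$ for all these $t$, so $W$ is a global solution. ■

For separable penalties, the criterion depends only on the behavior at zero.

**Corollary 19** *Let $\Omega(W)=\sum_i\varphi(\sigma_i(W))$. Assume that $\varphi:\mathbb R_+\to\mathbb R_+$ is continuous and unbounded, vanishes at zero, and has a positive derivative on $(0,\infty)$.*

*(i) Suppose that $\liminf_{t\to0^+}\varphi(t)/\sqrt t=0$. Let $\hat W=U(\Sigma\oplus0)V^\top$, with $\Sigma\succ0$, be a singular value decomposition of a local solution of (2). Then there are $c$ and $Y_0$ such that*
$$I^*(c)=U(\varphi'(\Sigma)\oplus Y_0)V^\top.$$
*In particular, $I^*(c)$ is aligned with $\hat W$.*

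*(ii) Otherwise, some problem (2) has a unique solution, and no $I^*(c)$ is aligned with it.*

**Proof** For $\lambda$ supported on $\mathbb N_s$ and $\nu=\min\{2s,r\}$,
$$f(x+t\lambda+Ct^2\mathbf 1_x)-f(x)=t\sum_{j\le s}\lambda_j\varphi'(x_j)+(\nu-s)\varphi(Ct^2)+o(t).\tag{15}$$

(i) Work in the bases $U,V$. If $\mathcal X$ misses the affine set of matrices $\varphi'(\Sigma)\oplus Y_0$, then some $Z\perp\mathcal X$ has negative inner product with all of them. Its lower right block vanishes. The change of bases in Lemma 17 preserves $\varphi'(\Sigma)$, so $\sum_j\lambda_j\varphi'(x_j)<0$. By hypothesis, $\varphi(Ct^2)/t\to0$ along some sequence $t\to0^+$. Lemma 17 and (15) now contradict local optimality.

(ii) Take $x=e_1$ and $\lambda=-e_1$, so that $\nu-s=1$. For large $C$, (15) shows that (14) holds with strict inequality for all small $t$. Since $\varphi$ is strictly increasing, the construction in Theorem 18 gives $\Omega(W+tZ)>\Omega(W)$ for every $t\ne0$. ■

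Thus the one-term theorem with aligned singular vectors holds for the Schatten $p$-penalty, $0<p<\infty$, exactly when $p>1/2$. For such $p\ne1$, every local solution is obtained from some $I^*(c)$ by raising certain singular values to the power $1/(p-1)$ and replacing the others by zero. This extends Corollary 18 of Argyriou et al. (2010), which requires $p>1$.

The failure for $p\le1/2$ can be checked directly on the line $W_t=\left(\begin{smallmatrix}1-t&-t\\ t&0\end{smallmatrix}\right)$. For $t\ne0$,
$$(\sigma_1^p+\sigma_2^p)^{1/p}\ge(\sqrt{\sigma_1}+\sqrt{\sigma_2})^2\ge|1-t|+2|t|>1,$$
so $E_{11}$ is the only solution. Here $\mathcal X=\{Y:Y_{11}=Y_{21}-Y_{12}\}$, which contains no diagonal matrix with $Y_{11}>0$.

### 4.5 Related Work

The closest work is Argyriou et al. (2010). We use their results through Theorem 1, and admissibility is their notion. Representations in the span of all the data were proved for spectral penalties by Abernethy et al. (2009). Argyriou et al. (2009), Yu et al. (2013) and Argyriou and Dinuzzo (2014) studied which regularizers admit such representations. In the form (5), these results use one term per measurement.

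The Banach space theorems of Unser (2021) and Wang and Xu (2021) describe solutions through duality maps and subdifferentials, which for OI-norms leads to Theorem 1. Boyer et al. (2019) count the extreme points of a sublevel set needed to form a solution. That count does not bound the length: the solution in Proposition 13 has orthonormal columns, so it is a single extreme point of the spectral norm ball.

Triangular systems are modeled on facial reduction (Borwein and Wolkowicz, 1981). The bound $\min\{m,r\}$ parallels the usual bound on the number of reduction steps, and the staircase in Theorem 9(ii) resembles the examples of Sturm (2000); see Drusvyatskiy and Wolkowicz (2017). Related stepwise constructions occur in strict spectral approximation (Ziętak, 1995) and in linear estimation (LaMotte, 1982). Lemma 5 is in the spirit of the density theorem of Arrow et al. (1953). The length, however, allows arbitrary members of $\mathcal X$, not only those produced by a reduction. We are not aware of an earlier version of inequality (10) or of the formula for $L$.

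Lewis and Sendov (2005) computed the subdifferentials of general singular value functions, using the orbit geometry recalled in Lemma 16. Their results give multipliers for (2) when the penalty is locally Lipschitz or a constraint qualification holds. First-order conditions for Schatten quasi-norms with a smooth loss appear in Lu and Zhang (2014) and Giampouras et al. (2020). Theorem 18 assumes none of these properties. To our knowledge, its criterion and the threshold $p=1/2$ are new.

## 5. Conclusion and Future Work

We have extended the representer theorem of spectral learning to all OI-norms and found the exact number of terms it requires. We have also characterized the nondecreasing spectral penalties for which one aligned term represents every local solution.

Three questions remain open. When $L<\kappa$, we know only that the worst-case positive length lies between these two numbers. For a general norm, we have not determined the worst-case length when $m<s_L$. For the spectral norm with multi-task data and unrestricted $d$, our bounds leave a gap between $\lfloor n^{1/3}\rfloor$ and $n$.

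## Appendix A.

We prove Proposition 13. Let $\mathcal K\subseteq M_{k,n}$ be spanned by the $E_{ij}$ with $i<j\le k$. Call a tuple $(M_1,\dots,M_k)$ *special* if $M_j\in E_{jj}+\mathcal K$ for all $j$. The next lemma uses a standard dimension argument for hitting sets, as in Heintz and Schnorr (1980).

**Lemma 20** *If $k\ge2$ and $n\ge k^3$, there is an orthonormal basis $b_1,\dots,b_n$ of $\mathbb R^n$ such that, for every special tuple, the vectors $M_1b_t,\dots,M_kb_t$ are linearly independent for some $t$.*

**Proof** The polynomial $p(v)=\det(M_1v,\dots,M_kv)$ depends only on $v_1,\dots,v_k$. Row $i$ of the matrix is $v_ie_i^\top$ plus terms in $v_{i+1},\dots,v_k$. So the coefficient of $v_1\cdots v_k$ is one, and $p\ne0$. This remains true for complex special tuples, which form an affine space of dimension $N=k\binom k2$.

We choose points $z_1,z_2,\ldots\in\mathbb R^k$ successively. Consider the algebraic set of complex tuples whose polynomial vanishes at all points chosen so far. Select one tuple in each irreducible component, and choose a real point at which none of their polynomials vanishes. Each step lowers the dimension of the algebraic set, so it is empty after at most $N+1$ steps. Since $N+1+k\le k^3\le n$, we may add points until $F=(z_1,\dots,z_n)$ has $n$ columns and rank $k$.

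Gram–Schmidt orthogonalization, starting from the last row, gives an invertible upper triangular matrix $T$ such that $TF$ has orthonormal rows. Complete $TF$ to an orthogonal matrix with columns $b_t$. The first $k$ coordinates of $b_t$ form the vector $Tz_t$. Multiplying the leading $k\times k$ blocks of a special tuple on the right by $T$ gives another special tuple, up to the nonzero factors $T_{jj}$. Hence $p(b_t)\ne0$ for some $t$. ■

**Proof of Proposition 13** Identify $\mathbb R^d$ with $\mathcal K^\perp$, and let $\pi$ project $M_{k,n}$ onto this space. Define $A_1,\dots,A_k,W_0\in M_{d,n}$ by
$$A_iv=\pi(e_iv^\top),\qquad W_0e_j=\begin{cases}E_{jj},&j\le k,\\ E_{1j},&j>k.\end{cases}$$
The columns of $W_0$ are orthonormal. Impose the constraints
$$\langle Wb_t,A_ib_t\rangle=\langle W_0b_t,A_ib_t\rangle,\qquad i\in\mathbb N_k,\ t\in\mathbb N_n.$$
In the basis $b_1,\dots,b_n$, these are multi-task constraints with $k$ examples per task. Summing over $t$ gives $\langle W,A_i\rangle=\langle W_0,A_i\rangle$.

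A solution $W$ has spectral norm at most one, so its columns have norm at most one. Column $j$ of $A_i$ is $E_{ij}$ if $j\le i$ or $j>k$, and is zero otherwise. The equation for $i=1$ therefore forces $We_j=W_0e_j$ for $j=1$ and for $j>k$. Inductively, the equation for $i\ge2$ reduces to $\langle We_i,E_{ii}\rangle=1$, which forces $We_i=E_{ii}$. Thus $W_0$ is the only solution.

The range of each member of $\mathcal X$ is spanned by vectors $\pi(\xi_tb_t^\top)$, with one $\xi_t\in\mathbb R^k$ for each task. Suppose that $W_0$ has finite length $\ell$. Then there are subspaces $\mathcal C_t\subseteq\mathbb R^k$ of dimension at most $\ell$ such that, for each $j\le k$,
$$E_{jj}=\pi(M_j),\qquad M_j=\sum_t\xi_{jt}b_t^\top,\qquad \xi_{jt}\in\mathcal C_t.$$
The tuple $(M_1,\dots,M_k)$ is special, and $M_jb_t=\xi_{jt}$. By Lemma 20, some $\mathcal C_t$ has dimension $k$. Hence $\ell\ge k$. ■
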